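\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\Vert\,#2)}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\projM}{\mathrm{proj}_{\mathcal{M}}}
\newcommand{\projR}{\mathrm{proj}_{\mathcal{R}}}

\title{Categorical Schr\"odinger Bridges in Three Equalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schr\"odinger Bridge (SB) is the process closest to a given reference among those with prescribed initial and final distributions. Ksenofontov and Korotin showed that, in discrete time and on a finite space, a Markov and reciprocal process with these marginals must be the SB. Their proof, like its predecessors, constructs Schr\"odinger potentials and then invokes the optimality of couplings of product form. We replace both stages with a chain of three equalities, obtained by overwriting the intermediate states of a path with a constant. The only outside fact needed is Gibbs' inequality, and the marginals need not have full support. The same idea gives a short proof that discrete-time Iterative Markovian Fitting (D-IMF) converges geometrically, with a bound on the rate that is independent of the marginals.
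\end{abstract}

\section{Introduction}

The Schr\"odinger Bridge (SB) problem is a standard model for translating one distribution into another without paired data. A common way to solve it is Iterative Markovian Fitting \citep{peluchetti,shi}, or its discrete-time version D-IMF \citep{gushchin}. These procedures make a process Markov and reciprocal in turn. They are justified by a \emph{characterization theorem}: a process with the right marginals and both properties is the SB.

For categorical data, this theorem is the main result of \citet[Theorem 3.1]{csbm}. Its proof passes through a functional equation, the static SB problem, and a cited theorem that supplies the optimality. We show that none of these is needed. Our \textbf{contributions} are the following.
\begin{itemize}
\item \textbf{Characterization.} We prove the theorem in a few lines from the definitions, for arbitrary marginals (Theorem \ref{thm:main}).
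\item \textbf{Convergence.} With the same tools we prove its converse and the convergence of D-IMF, with an explicit rate (Proposition \ref{prop:converse} and Corollary \ref{cor:rate}). The proof of the theorem does not use these results.
\end{itemize}

\paragraph{Notations.} Let $\X$ be a finite set, let $N\geq1$, and fix times $0=t_0<t_1<\dots<t_{N+1}=1$. A \emph{path} is $x=(x_0,\xin,x_1)\in\X^{N+2}$, where $\xin=(x_{t_1},\dots,x_{t_N})$. A \emph{process} is a probability distribution $q$ on paths. Its marginals and conditionals are named by their arguments, as in $q(x_0,x_1)$ and $q(\xin|x_0,x_1)$. Conditional distributions given a null event are chosen arbitrarily. The \emph{neighboring pairs} of $x$ are $(x_{t_{n-1}},x_{t_n})$ for $1\leq n\leq N+1$. We set $\log0=-\infty$ and $0\log0=0$, and $\E_q$ is a sum over the support of $q$. All functions that we average take values in $[-\infty,\infty)$, so $\E_q$ is well defined and additive.

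\section{Background and Related Works}

We recall the SB problem (\S\ref{sec:sb}) and the D-IMF procedure (\S\ref{sec:imf}), review the existing proofs (\S\ref{sec:old}), and state our goal (\S\ref{sec:object}).

\subsection{The Dynamic Schr\"odinger Bridge Problem}\label{sec:sb}

Given distributions $p_0,p_1$ on $\X$, let $\Pi_N(p_0,p_1)$ be the set of processes under which $x_0\sim p_0$ and $x_1\sim p_1$. Fix a \emph{reference process} $r$ that is positive on every path; it is denoted $q^{\mathrm{ref}}$ in \citet{csbm}. The \emph{dynamic SB problem} is
\begin{equation}\label{eq:sb}
\min_{q\in\Pi_N(p_0,p_1)}\KL{q}{r}.
\end{equation}
Here $\KL{q}{s}=\E_q\log(q/s)$ if $s>0$ on the support of $q$, and $\KL{q}{s}=+\infty$ otherwise. \emph{Gibbs' inequality} states that $\KL{q}{s}\geq0$ for probability distributions $q,s$, with equality only if $q=s$.

\paragraph{Markov and Reciprocal Processes.} A process $q$ is \emph{Markov} if it satisfies \eqref{eq:M} for all $x$, and \emph{reciprocal} if it satisfies \eqref{eq:R} for all $x$:
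\begin{align}
q(x)&=q(x_0)\prod_{n=1}^{N+1}q(x_{t_n}|x_{t_{n-1}}),\tag{M}\label{eq:M}\\
q(x)&=q(x_0,x_1)\,r(\xin|x_0,x_1).\tag{R}\label{eq:R}
\end{align}

\subsection{Iterative Markovian Fitting}\label{sec:imf}

For an arbitrary process $q$, the right-hand sides of \eqref{eq:M} and \eqref{eq:R} define its \emph{Markovian projection} $\projM(q)$ and its \emph{reciprocal projection} $\projR(q)$. The first keeps the law of every neighboring pair, by induction on $n$, and is determined by these laws. The second keeps the law of $(x_0,x_1)$. Hence both map $\Pi_N(p_0,p_1)$ into itself. Starting from any $q^0\in\Pi_N(p_0,p_1)$, \textbf{D-IMF} sets
\[
q^{2l+1}=\projR(q^{2l}),\qquad q^{2l+2}=\projM(q^{2l+1}).
\]

\citet[Corollary 3.2]{csbm} deduce the convergence of this sequence from their theorem and the argument of \citet[Theorem 8]{shi}. \citet{sokolov} take the same theorem as an input and prove geometric convergence in KL. Their factor per pair of projections is $1-m^3/4$, where
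\begin{equation}\label{eq:SK}
m=\varepsilon^{N+2}\,(\min p_0)(\min p_1),\qquad \varepsilon=\min_x r(\xin|x_0,x_1).
\end{equation}
For diffusions, \citet{silveri} obtain geometric rates for strongly or weakly log-concave marginals and a long time horizon.

\subsection{Existing Proofs of the Characterization}\label{sec:old}

The proofs known to us all go through the \emph{product form}
\begin{equation}\label{eq:product}
q^*(x_0,x_1)=\psi(x_0)\,r(x_0,x_1)\,\phi(x_1),
\end{equation}
whose factors $\psi,\phi$ are the Schr\"odinger potentials. In continuous time, the fact that a Markov and reciprocal process has this form goes back to \citet{jamison}; see also \citet[Theorem 2.14]{lrz}. Its optimality is a separate result \citep[Theorem 2.12]{leonard}. In discrete time, \citet[Theorem 3.1]{gushchin} treat the Wiener reference, and \citet{csbm} treat a positive Markov reference on a finite space. Table \ref{tab:steps} lists the steps of the latter proof.

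\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.62\textwidth}p{0.28\textwidth}}
\toprule
\textbf{Step in \citet{csbm}} & \textbf{This paper}\\
\midrule
Pass to the law at three times and expand it in two ways & Three equalities on paths\\[2pt]
Assert that the conditionals of $q^*$ are positive & Not needed\\[2pt]
Solve a functional equation to obtain \eqref{eq:product} & Not needed\\[2pt]
Cite \citet[Theorem 2.8]{leonard} for optimality in the static problem & Gibbs' inequality\\[2pt]
Return to the dynamic problem by the chain rule for KL & Not needed\\
\bottomrule
\end{tabular}
\caption{The original proof of the characterization compared with the present one.}
\label{tab:steps}
\end{table}

We borrow three ideas. Holding an intermediate state fixed is how \citet{csbm} solve their functional equation. Certifying a minimizer by a Pythagorean identity is due to \citet{csiszar}. Finally, \citet[Lemma 3]{sokolov} observe that a signed measure whose density depends only on the endpoints, and whose two end marginals vanish, has vanishing marginals on all neighboring pairs. They use this for their rate. It is the closest precedent we know for our middle equality.

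\subsection{Object of Study}\label{sec:object}

We seek to compare a Markov and reciprocal process directly with an arbitrary competitor in \eqref{eq:sb}, without first determining its form or its support.

\section{Characterization by Overwriting}\label{sec:main}

We state the characterization in \S\ref{sec:theory} and its consequences for D-IMF in \S\ref{sec:rate}. The proofs are in Appendix \ref{apx:proofs}.

\subsection{Theoretical Foundation}\label{sec:theory}

\begin{theorem}[A Markov and reciprocal process is the SB]\label{thm:main}
Let $\X$ be finite, let $N\geq1$, and let $r$ be a Markov process that is positive on $\X^{N+2}$. Let $p_0,p_1$ be any distributions on $\X$. If $q^*\in\Pi_N(p_0,p_1)$ is Markov and reciprocal, then
\begin{equation}\label{eq:pyth}
\KL{q}{r}=\KL{q}{q^*}+\KL{q^*}{r}\qquad\text{for all }q\in\Pi_N(p_0,p_1).
\end{equation}
In particular, $q^*$ is the unique solution of \eqref{eq:sb}.
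\end{theorem}

This contains Theorem 3.1 of \citet{csbm}, which also assumes that $p_0$ and $p_1$ have full support.

The idea is to overwrite the whole interior of a path with one fixed state. By reciprocity, this does not change $\log(q^*/r)$. By the Markov property, the mean of $\log(q^*/r)$ depends only on the laws of the neighboring pairs. After overwriting, these laws are the same for all competitors. So all competitors give $\log(q^*/r)$ the same mean, and this is \eqref{eq:pyth}.

\subsection{Consequences for D-IMF}\label{sec:rate}

In this subsection $\X,N,r,p_0,p_1$ are as in Theorem \ref{thm:main}. The first statement is classical \citep[cf.][Propositions 2.3 and 2.10]{leonard}. We prove it to keep the paper self-contained.

\begin{proposition}[Converse]\label{prop:converse}
Problem \eqref{eq:sb} has a solution $q^*$, and it is Markov and reciprocal.
\end{proposition}

To obtain a rate, we use the fact that the reference bridges do some overwriting on their own. For $1\leq k\leq N$ and $z\in\X$, put
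\begin{equation}\label{eq:delta}
w_k(z)=\min_{a,b\in\X}r(x_{t_k}=z\,|\,x_0=a,\,x_1=b),\qquad
\delta=\max_{1\leq k\leq N}\sum_{z\in\X}w_k(z)\in(0,1].
\end{equation}
At a maximizing time $t_k$, the bridge can be sampled so that, with probability $\delta$, its state is drawn without regard to the endpoints. This is Doeblin's minorization, a standard device for Markov chains \citep[see, e.g.,][]{nummelin}.

\begin{corollary}[Geometric convergence of D-IMF]\label{cor:rate}
For every $q^0\in\Pi_N(p_0,p_1)$ and every $l\geq0$,
\[
\KL{q^l}{q^*}\leq(1-\delta)^{\lfloor l/2\rfloor}\,\KL{q^0}{q^*}<\infty .
\]
\end{corollary}

This implies Corollary 3.2 of \citet{csbm}. Each probability in \eqref{eq:delta} is a sum of $|\X|^{N-1}$ terms, each at least $\varepsilon$, so $\delta\geq|\X|^N\varepsilon\geq m$ in the notation of \eqref{eq:SK}. The factor $1-\delta$ is therefore smaller than $1-m^3/4$, and it does not involve $p_0$ or $p_1$.

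\section{Illustrations}

Both examples use $\X=\{-1,1\}$ and uniform marginals $p_0,p_1$.

\subsection{Role of the Assumptions}

Overwriting needs an intermediate time, and it needs the overwritten path to be possible under $r$. Neither assumption can simply be dropped. If $N=0$, every coupling is Markov and reciprocal. Next take $N=1$, and let $r$ draw $x_0,x_1$ independently and uniformly and set $x_{t_1}=x_0$. This reference is Markov but vanishes on some paths. Every coupling of $p_0,p_1$, extended by $x_{t_1}=x_0$, is Markov and reciprocal, yet only the independent one is optimal.

\subsection{Rate on Two States}\label{sec:two}

Let $N=1$, and let $r$ start uniformly and change sign with probability $1/4$ at each step. Then $\varepsilon=1/10$ and $\delta=1/5$. Corollary \ref{cor:rate} gives the factor $0.8$, while \eqref{eq:SK} gives about $1-4\cdot10^{-12}$.

The exact dynamics are also available. A coupling is determined by $c=\E[x_0x_1]$, and its reciprocal extension has $\E[x_0x_{t_1}]=\E[x_{t_1}x_1]=\frac25(1+c)$. A pair of projections therefore maps $c$ to $\frac4{25}(1+c)^2$. This map has slope $2/5$ at its fixed point $c=1/4$. Since KL is locally quadratic in $c$, the true asymptotic factor is $0.16$.

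\appendix

\section{Limitations}

Like the original theorem, ours concerns finite spaces. We do not address the extension to general spaces mentioned in a footnote of \citet{csbm}, where splitting an expectation into a sum requires integrability. Our proof does not use the potentials, but it rests on the same structure as the earlier proofs: one can read \eqref{eq:product} off the overwritten path. Finally, the rate in Corollary \ref{cor:rate} is not sharp (\S\ref{sec:two}). For $D$ independent copies of one reference, $\delta$ is raised to the power $D$, so the bound is weak in high dimension.

\section{Proofs}\label{apx:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\ell=\log(q^*/r)$. Fix $z\in\X$, and for a path $x$ write $\bar x=(x_0,z,\dots,z,x_1)$. For every $q\in\Pi_N(p_0,p_1)$,
\[
\boxed{\;\E_q\,\ell(x)=\E_q\,\ell(\bar x)=\E_{q^*}\,\ell(\bar x)=\E_{q^*}\,\ell(x).\;}
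\]
The outer equalities hold because, by \eqref{eq:R}, $\ell$ depends only on the endpoints. The middle one holds because, by \eqref{eq:M} for $q^*$ and $r$, $\ell$ is a sum of functions of neighboring pairs, and each neighboring pair of $\bar x$, being $(x_0,z)$, $(z,z)$ or $(z,x_1)$, has the same law under $q$ as under $q^*$.

The last expectation is the finite number $\KL{q^*}{r}$. Hence $q^*>0$ on the support of $q$, and averaging $\log(q/r)=\log(q/q^*)+\ell$ under $q$ gives \eqref{eq:pyth}. By Gibbs' inequality, $\KL{q}{r}>\KL{q^*}{r}$ unless $q=q^*$.
\end{proof}

The rest of this appendix concerns only the results of \S\ref{sec:rate}. We write $F(q)=\KL{q}{r}$.

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Let $q$ be any process, and let $s$ be $\projR(q)$ or $\projM(q)$. In the first case $\log(s/r)$ is a function of the pair $(x_0,x_1)$. In the second it is a sum of functions of neighboring pairs. In both cases the pairs in question have the same laws under $q$ and $s$, so $\E_q\log(s/r)=F(s)$, which is finite. As in the previous proof, this gives the Pythagorean identity for projections \citep[cf.][\S3.2]{shi}:
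\begin{equation}\label{eq:proj}
F(q)=\KL{q}{s}+F(s).
\end{equation}
The continuous function $F$ attains its minimum on the nonempty compact set $\Pi_N(p_0,p_1)$ at some $q^*$. Both projections of $q^*$ lie in this set, so by \eqref{eq:proj} and Gibbs' inequality both equal $q^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
By Proposition \ref{prop:converse} and \eqref{eq:pyth}, we have $\KL{q}{q^*}=F(q)-F(q^*)<\infty$ on $\Pi_N(p_0,p_1)$. By \eqref{eq:proj}, the reciprocal projection does not increase this quantity. It thus suffices to show that every reciprocal $q\in\Pi_N(p_0,p_1)$ satisfies
\begin{equation}\label{eq:step}
F(\projM(q))\leq(1-\delta)F(q)+\delta F(q^*).
\end{equation}

Let $k$ attain the maximum in \eqref{eq:delta}. Write a path as $x=(x_0,u,z,v,x_1)$, where $z=x_{t_k}$ and the blocks $u,v$ may be empty. Define
\[
\theta(x)=\frac{w_k(z)}{r(z|x_0,x_1)}\in(0,1],\qquad
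\tilde q(x)=(1-\theta(x))\,q(x)+\theta(x)\,q^*(x).
\]
For $s\in\{q,q^*\}$, reciprocity of $s$ and the Markov property of $r$ give
\begin{equation}\label{eq:split}
\theta(x)s(x)=s(x_0,x_1)\,w_k(z)\,r(u|x_0,z)\,r(v|z,x_1).
\end{equation}
The sum of \eqref{eq:split} over $(v,x_1)$ is $p_0(x_0)w_k(z)r(u|x_0,z)$, and its sum over $(x_0,u)$ is $p_1(x_1)w_k(z)r(v|z,x_1)$. Neither depends on $s$. So $\tilde q=q-\theta q+\theta q^*$ is a process under which each of $(x_0,u,z)$ and $(z,v,x_1)$ has the same law as under $q$. Every neighboring pair lies in one of these two segments, and hence $\projM(\tilde q)=\projM(q)$.

Now apply \eqref{eq:proj} to $\tilde q$, and then use the convexity of $y\mapsto y\log(y/r(x))$ at each $x$:
\[
F(\projM(q))\leq F(\tilde q)\leq
\E_q\Big[(1-\theta)\log\frac{q}{r}\Big]+\E_{q^*}\Big[\theta\log\frac{q^*}{r}\Big].
\]
Both logarithms depend only on $(x_0,x_1)$, and the sum of \eqref{eq:split} over $(u,z,v)$ is $\delta\,s(x_0,x_1)$. The right-hand side therefore equals $(1-\delta)F(q)+\delta F(q^*)$, which proves \eqref{eq:step}.
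\end{proof}

\end{document}
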